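# Balanced Monte Carlo kernel estimators for partial rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference data usually determine only part of a ranking, and a kernel between two such observations is an average over their completions. Lomelí, Rowland, Gretton and Ghahramani estimate this average from $N$ sampled completions per observation. For the Mallows kernel and top-$k$ rankings, they prove that antithetic pairs lower the asymptotic variance, which remains of order $1/N$. We couple all $N$ completions so that the variance is below that of independent sampling for every $N\ge2$, and is also at most $56/N^2$. This holds for every normalised kernel, every type of partial ranking and any number of items. The coupling has exact marginals and runs in polynomial time given a sampler for completions. Applied to antithetic pairs, it improves on the antithetic estimator at every sample size $N\ge 2$. The rate $N^{-2}$ is optimal for the Mallows kernel at every bandwidth, even among weighted estimators.

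## 1 Motivation

Kernels on permutations allow ranking data to be used in classification, clustering and two-sample testing. The Mallows kernel [9] is a common choice because it is universal and characteristic [12]. When a ranking is only partly observed, the kernel is averaged over the full rankings compatible with the observation. Sums of Mallows weights over exhaustive partial rankings have closed forms [10]. For general kernels and general preference information, one resorts to sampling.

Lomelí et al. [11] represent each observation by a sample of completions, which gives a positive semidefinite Gram matrix with unbiased off-diagonal entries. Their main result (Theorem 6 of the arXiv version) is that antithetic pairs give lower asymptotic variance than independent samples. It is proved for the Mallows kernel and uniformly completed top-$k$ rankings. The gain is in general only a constant factor, and when the leading term of the variance vanishes, antithetic pairs can be worse at every sample size (Examples 1 and 2).

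This paper makes three contributions. (i) We construct a *balanced* estimator that uses $N,M\ge2$ completions of two observations and satisfies
$$\operatorname{Var}\widehat K_{\rm bal}\le\min\Big\{\operatorname{Var}\widehat K_{\rm iid},\ \frac{28}{N^2}+\frac{28}{M^2}\Big\}$$
for all normalised kernels and all partial rankings. The comparison with independent sampling is strict unless both variances are zero. (ii) We prove a matching lower bound for the Mallows kernel. (iii) We give a variant with variance $O(T^{-6/5})$ that uses $T$ kernel evaluations per Gram entry, after preprocessing each observation.

Mitchell et al. [13] have since studied herding and other structured samples on the whole permutation group. The closest results to ours come from discrepancy theory. Kernel thinning [6] gives error $N^{-1}$, up to logarithms, for each function in a reproducing kernel Hilbert space. Carrell et al. [3] remove the logarithms using the Gram–Schmidt walk [1], so the order $N^{-2}$ alone can be obtained by applying their method to $N^2$ independent draws. Their bound does not guarantee a variance reduction at a given $N$. Guarantees in this line of work that do compare with independent sampling lose a constant factor [7] or polylogarithmic factors [2]. Our contribution is to attain the optimal rate with no loss in that comparison.

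Several ingredients are borrowed. Sampling through a martingale of probabilities goes back to the splitting method [5], and our updates are linear tilts of the kind used in localisation schemes [4]. Bounding a variance by a ridge regression loss follows Harshaw et al. [7]. Lemma 3 adapts the leave-one-out argument of Mourtada and Rosasco [14].

## 2 Definitions

We identify full rankings of $n$ items with the permutations $S_n$. The Kendall distance $d(\sigma,\tau)$ counts the pairs of items that $\sigma$ and $\tau$ order differently.

A *kernel* is a function $K(\sigma,\tau)=\langle\Phi(\sigma),\Phi(\tau)\rangle$, where $\Phi$ maps $S_n$ into a finite-dimensional real Hilbert space $\mathcal H$. It is *normalised* if $K(\sigma,\sigma)\le1$ for all $\sigma$, which can always be arranged by rescaling. An example is the Mallows kernel $e^{-\lambda d(\sigma,\tau)}$ with bandwidth $\lambda>0$.

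We write $u\otimes v$ for the operator $h\mapsto\langle v,h\rangle u$, and $\preceq$ for the positive semidefinite order. For a distribution $\pi$ on a finite set and vector-valued functions $F,\phi$, put
$$\pi F=\sum_x\pi(x)F(x),\qquad \operatorname{Cov}_\pi(F,\phi)=\pi(F\otimes\phi)-\pi F\otimes\pi\phi .$$

## 3 Partial rankings

**Definition 1.** A *partial ranking* is a non-empty set $R\subseteq S_n$ with a distribution $p(\cdot\mid R)$ on it, uniform unless stated otherwise. The *marginalised kernel* is
$$K(R,R')=\sum_{\sigma\in R}\sum_{\tau\in R'}K(\sigma,\tau)\,p(\sigma\mid R)\,p(\tau\mid R').$$

We access $R$ only through independent draws from $p(\cdot\mid R)$. The definition includes top-$k$ rankings, which fix the first $k$ positions, and the non-exhaustive rankings of [11]. It also includes any consistent set of pairwise preferences, for which exact uniform draws take expected polynomial time [8].

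**Definition 2.** Let $(\sigma_s)_{s=1}^N$ and $(\tau_t)_{t=1}^M$ be two samples, independent of each other, whose members have laws $p(\cdot\mid R)$ and $p(\cdot\mid R')$ respectively. Their *Monte Carlo kernel estimator* is
$$\widehat K=\frac1{NM}\sum_{s,t}K(\sigma_s,\tau_t)=\langle\widehat\mu,\widehat\nu\rangle,\qquad \widehat\mu=\frac1N\sum_s\Phi(\sigma_s),\quad \widehat\nu=\frac1M\sum_t\Phi(\tau_t).$$
We write $\widehat K_{\rm iid}$ when all the draws are independent.

Whatever the dependence within each sample, $\widehat K$ is unbiased. Using one sample per observation gives a positive semidefinite Gram matrix.

**Lemma 1.** Let $\widehat\mu,\widehat\nu$ be independent random vectors with means $\mu,\nu$ and covariance operators $C,C'$. Then
$$\operatorname{Var}\langle\widehat\mu,\widehat\nu\rangle=\langle\nu,C\nu\rangle+\langle\mu,C'\mu\rangle+\operatorname{tr}(CC').\tag{1}$$

*Proof.* The error is $\langle\widehat\mu-\mu,\nu\rangle+\langle\mu,\widehat\nu-\nu\rangle+\langle\widehat\mu-\mu,\widehat\nu-\nu\rangle$. By independence, these terms are uncorrelated and have the stated second moments. ∎

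For a top-$k$ ranking $R$, let $A_R$ reverse the order of the unranked items. The antithetic estimator $\widehat K_{\rm anti}$ of [11], with $N$ and $M$ pairs, uses independent draws and replaces $\Phi$ by
$$\phi_R(\sigma)=\tfrac12\big(\Phi(\sigma)+\Phi(A_R\sigma)\big)\tag{2}$$
in $\widehat\mu$, and by $\phi_{R'}$ in $\widehat\nu$. Two examples show its limits. Both use the Mallows kernel with $n=4$ and $q=e^{-\lambda}$.

**Example 1.** Let $R$ and $R'$ be the top-1 rankings headed by items 1 and 2. For $\sigma\in R$, let $V\in\{0,1,2\}$ count the items of $\{3,4\}$ ahead of item 2. Then $\langle\Phi(\sigma),\nu\rangle$ is proportional to $q^V$. Hence $\langle\phi_R(\sigma),\nu\rangle$ is proportional to $q^V+q^{2-V}$, which is not constant. By (1), $\operatorname{Var}\widehat K_{\rm anti}\ge c/N$ for some $c=c(\lambda)>0$.

**Example 2.** Let two observations have the same top-1 ranking. The first two terms of (1) vanish by symmetry. The distance $d$ between independent completions equals $0,1,2,3$ with probabilities $\frac16,\frac13,\frac13,\frac16$. With $2N$ and $2M$ completions in both estimators,
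$$\frac{\operatorname{Var}\widehat K_{\rm anti}}{\operatorname{Var}\widehat K_{\rm iid}}=\frac{\operatorname{Var}(q^d+q^{3-d})}{\operatorname{Var}(q^d)} .$$
This ratio does not depend on $N$ or $M$, and it tends to $8/5$ as $\lambda\to\infty$.

## 4 Balanced random variates for permutations

Fix a distribution $p$ on a finite set $\mathcal X$, a map $\phi:\mathcal X\to\mathcal H$ with $\|\phi(x)\|\le1$ for all $x$, and an integer $N\ge2$. The main application is $p=p(\cdot\mid R)$ and $\phi=\Phi$.

**Definition 3.** For a distribution $\pi$ on $\mathcal X$ and $a\in\mathcal H$ with $\|a\|\le\frac12$, the *tilt* of $\pi$ by $a$ is
$$\pi^a(x)=\pi(x)\big(1-\langle a,\phi(x)-\pi\phi\rangle\big).$$
Given $a_1,\dots,a_{t-1}$, a *stage-$t$ pool* is the empirical distribution of $N$ fresh independent draws from $p$, tilted successively by $a_1,\dots,a_{t-1}$.

A tilt is again a probability distribution, and for every function $F$,
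$$\pi^aF=\pi F-\operatorname{Cov}_\pi(F,\phi)\,a.\tag{3}$$

Suppose a draw deviates from its mean feature by $v$, with $\ell$ draws still to come. Tilting each of them by $a$ shifts their expected total by $-\ell\Sigma a$, where $\Sigma$ is the feature covariance. The choice $a=(20I+\ell\Sigma)^{-1}v$ offsets $v$ in the directions of large variance while keeping the tilt small. Since $p$ is too large to tabulate, we tilt pools and estimate $\Sigma$ from further pools.

**Algorithm 1 (balanced sample).** For $t=1,\dots,N$, with $\ell=N-t$:

1. Generate a stage-$t$ pool $\pi_t$ and draw $x_t\sim\pi_t$. Put $v_t=\phi(x_t)-\pi_t\phi$. If $t=N$, return $x_1,\dots,x_N$.
2. Draw $J\sim\text{Poisson}(\ell N)$. For each $j\le J$, generate a new stage-$t$ pool, draw $z_j,z_j'$ independently from it, and put $u_j=(\phi(z_j)-\phi(z_j'))/\sqrt2$.
3. Put
$$Q_t=\Big(20I+\frac1N\sum_{j=1}^Ju_j\otimes u_j\Big)^{-1},\qquad a_t=Q_tv_t .$$

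Since $\|a_t\|\le1/10$, all the tilts are defined.

**Proposition 1.** The output of Algorithm 1 has the following properties.

(a) Each $x_t$ has law $p$.

(b) For every $f:\mathcal X\to\mathbb R$, we have $\operatorname{Var}\sum_tf(x_t)\le N\operatorname{Var}_pf$. The inequality is strict if $f=\langle h,\phi\rangle$ for some $h\in\mathcal H$ and $\operatorname{Var}_pf>0$.

(c) For every $h\in\mathcal H$, we have $\operatorname{Var}\sum_t\langle h,\phi(x_t)\rangle\le28\|h\|^2$.

We prove this in the next subsection, after four lemmas. The *balanced kernel estimator* $\widehat K_{\rm bal}$ is the estimator of Definition 2 with samples from two independent runs of Algorithm 1, using $\phi=\Phi$.

### 4.1 Variance of the balanced kernel estimator

Let $\mathbb E_t$ denote expectation given stages $1,\dots,t-1$. Throughout, $\ell=N-t$ and
$$p_t=\mathbb E_t\pi_t,\qquad \Sigma_t=\mathbb E_t\operatorname{Cov}_{\pi_t}(\phi,\phi),\qquad B_t=20I+\ell\Sigma_t,\qquad \kappa=\Big(1+\frac1{10N}\Big)^2 .$$
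Thus $p_1=p$ and $\kappa<10/9$. Given the earlier stages, $x_t$ has law $p_t$, the $u_j$ are i.i.d., and $Q_t$ is independent of $(\pi_t,x_t)$. Moreover,
$$\mathbb E_t[v_t\mid\pi_t]=0,\qquad \mathbb E_t[v_t\otimes v_t]=\mathbb E_t[u_j\otimes u_j]=\Sigma_t,\qquad\|u_j\|^2\le2 .$$

The first lemma describes how the conditional law changes in one stage.

**Lemma 2.** Let $t<N$, let $f:\mathcal X\to\mathbb R$, and put $c_t=\mathbb E_t[f(x_t)v_t]$. Then
$$\mathbb E_ta_t=0,\qquad p_{t+1}f=p_tf-\langle c_t,a_t\rangle,\qquad \mathbb E_t\Sigma_{t+1}\preceq\Sigma_t .$$

*Proof.* Conditional independence gives $\mathbb E_ta_t=(\mathbb E_tQ_t)(\mathbb E_tv_t)=0$.

Let $\pi$ be an additional stage-$t$ pool that the algorithm does not use. Then $\pi^{a_t}$ is a stage-$(t+1)$ pool. Averaging (3) over the draws that generate $\pi$ gives the second identity.

Given $\pi$ and the first $t-1$ stages, $\pi^{a_t}$ has mean $\pi$. The variance of $\langle h,\phi\rangle$ is a concave function of the distribution, so Jensen's inequality gives the last claim. ∎

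The next lemma controls the error from estimating $\Sigma_t$. Its bound is purely multiplicative, which is what permits an exact comparison with independent sampling.

**Lemma 3.** For $t<N$, put $\bar Q_t=\mathbb E_tQ_t$. Then
$$B_t^{-1}\preceq\bar Q_t,\qquad \mathbb E_t[Q_tB_tQ_t]\preceq\kappa\bar Q_t,\qquad \mathbb E_t[a_t\otimes a_t]\preceq\frac\kappa\ell\bar Q_t\preceq\frac{I}{18\ell}.$$

*Proof.* We condition on the earlier stages, drop the index $t$, and fix $c\in\mathcal H$. For every $y$,
$$\langle c,Qc\rangle\ge2\langle c,y\rangle-\langle y,Q^{-1}y\rangle .$$
Since $\mathbb E[Q^{-1}]=B$, taking $y=B^{-1}c$ and averaging proves the first inequality.

Let $u$ be one more independent copy of the $u_j$, and put $Q^+=(Q^{-1}+N^{-1}u\otimes u)^{-1}$. The Poisson identity $\mathbb E[J\psi(J)]=\ell N\,\mathbb E\psi(J+1)$ and the exchangeability of the $u_j$ give
$$\mathbb E\Big[\frac1N\sum_{j\le J}\langle u_j,Qc\rangle^2\Big]=\ell\,\mathbb E\langle u,Q^+c\rangle^2 .$$
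The Sherman–Morrison formula gives $Q^+u=Qu/(1+\langle u,Qu\rangle/N)$, and $\langle u,Qu\rangle\le1/10$. The right side is therefore at least $(\ell/\kappa)\,\mathbb E\langle Qc,\Sigma Qc\rangle$. Writing $\langle c,Qc\rangle=\langle Qc,Q^{-1}Qc\rangle$, we obtain
$$\langle c,\bar Qc\rangle\ge20\,\mathbb E\|Qc\|^2+\frac\ell\kappa\,\mathbb E\langle Qc,\Sigma Qc\rangle\ge\frac1\kappa\,\mathbb E\langle Qc,BQc\rangle .$$
This is the second inequality.

Finally, $\mathbb E[a\otimes a]=\mathbb E[Q\Sigma Q]\preceq\ell^{-1}\mathbb E[QBQ]$, and $\kappa\bar Q\preceq(\kappa/20)I\preceq I/18$. ∎

We next show that repeated tilting keeps the pools close to their conditional mean.

**Lemma 4.** If $f=\langle h,\phi\rangle$, then $\sum_{t<N}\mathbb E(\pi_tf-p_tf)^2\le2\|h\|^2$.

*Proof.* Take two stage-1 pools $\rho_1,\rho_1'$, independent of each other and of the algorithm. Let $\rho_t,\rho_t'$ be their successive tilts by $a_1,\dots,a_{t-1}$. Define
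$$\delta_t=\sup_F\mathbb E\|(\rho_t-\rho_t')F\|^2,$$
where $F$ ranges over deterministic maps from $\mathcal X$ into the unit ball of any finite-dimensional Hilbert space. Then $\delta_1\le2/N$.

By (3), $(\rho_{t+1}-\rho'_{t+1})F=(\rho_t-\rho_t')F-Da_t$, where
$$D=(\rho_t-\rho_t')(F\otimes\phi)-\big[(\rho_t-\rho_t')F\big]\otimes\rho_t\phi-\rho_t'F\otimes\big[(\rho_t-\rho_t')\phi\big].$$
The map $F\otimes\phi$ takes values in the Hilbert–Schmidt unit ball. Each of the three terms thus has mean squared Hilbert–Schmidt norm at most $\delta_t$, and $\mathbb E\|D\|_{\rm HS}^2\le9\delta_t$.

Given $\rho_1,\rho_1'$ and the first $t-1$ stages, $a_t$ has mean zero and covariance at most $I/(18\ell)$. Hence $\delta_{t+1}\le(1+\frac1{2\ell})\delta_t$, which rearranges to
$$\tfrac12\delta_t\le(N-t+1)\delta_t-(N-t)\delta_{t+1}.$$
Summing gives $\frac12\sum_{t<N}\delta_t\le N\delta_1\le2$.

Given the first $t-1$ stages, $\rho_t$ and $\rho_t'$ are independent copies of $\pi_t$. Therefore
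$$\mathbb E(\pi_tf-p_tf)^2=\tfrac12\mathbb E(\rho_tf-\rho_t'f)^2\le\tfrac12\delta_t\|h\|^2,$$
and the claim follows. ∎

The last lemma bounds the total fluctuation that exact ridge corrections would leave uncancelled.

**Lemma 5.** For $h\in\mathcal H$, put $y_t=h-\ell B_t^{-1}\Sigma_th$. Then $\sum_{t<N}\mathbb E\langle y_t,\Sigma_ty_t\rangle\le20\|h\|^2$.

*Proof.* Consider the ridge loss
$$U_t=\min_{y\in\mathcal H}\big\{(N-t)\langle y,\Sigma_ty\rangle+20\|h-y\|^2\big\}.$$
Its minimiser is $y_t$, which is determined by the first $t-1$ stages. Substituting $y_t$ into the definition of $U_{t+1}$ and using Lemma 2 gives
$$\mathbb E_tU_{t+1}\le(\ell-1)\langle y_t,\Sigma_ty_t\rangle+20\|h-y_t\|^2=U_t-\langle y_t,\Sigma_ty_t\rangle .$$
Take expectations and sum over $t<N$. The claim follows from $U_N=0$ and $U_1\le20\|h\|^2$. ∎

*Proof of Proposition 1.* By Lemma 2, $p_tf$ is a martingale. Hence $\mathbb Ef(x_t)=\mathbb E\,p_tf=pf$ for every $f$, which proves (a).

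The process $\sum_{s\le t}f(x_s)+(N-t)p_{t+1}f$, with the last term omitted at $t=N$, runs from $N\,pf$ to $\sum_sf(x_s)$. By Lemma 2 it is a martingale, with increments
$$\Delta_t=f(x_t)-p_tf-\ell\langle c_t,a_t\rangle\quad(t<N),\qquad\Delta_N=f(x_N)-p_Nf .$$
Thus $\operatorname{Var}\sum_tf(x_t)=\sum_t\mathbb E\Delta_t^2$.

*Part (b).* Let $t<N$. Conditional independence gives $\mathbb E_t[(f(x_t)-p_tf)a_t]=\bar Q_tc_t$. By Lemma 3,
$$\begin{aligned}\mathbb E_t\Delta_t^2&=\operatorname{Var}_{p_t}f-2\ell\langle c_t,\bar Q_tc_t\rangle+\ell^2\,\mathbb E_t\langle c_t,a_t\rangle^2\\&\le\operatorname{Var}_{p_t}f-(2-\kappa)\ell\langle c_t,\bar Q_tc_t\rangle .\end{aligned}\tag{4}$$
Also $\mathbb E_N\Delta_N^2=\operatorname{Var}_{p_N}f$. Since $\mathbb Ep_t=p$, concavity gives $\mathbb E\operatorname{Var}_{p_t}f\le\operatorname{Var}_pf$. Summing over $t$ proves the inequality.

If $f=\langle h,\phi\rangle$ and $\operatorname{Var}_pf>0$, then $\langle h,c_1\rangle=(1-1/N)\operatorname{Var}_pf>0$. So $c_1\ne0$, and the term subtracted in (4) is positive at $t=1$.

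*Part (c).* For $f=\langle h,\phi\rangle$ we have $c_t=\Sigma_th$. For $t<N$, put $e_t=\ell(Q_t-B_t^{-1})c_t$. Then
$$\Delta_t=(\pi_tf-p_tf)+\langle v_t,y_t-e_t\rangle .$$
Given $\pi_t$, $Q_t$ and the earlier stages, $v_t$ has mean zero. Using this and the conditional independence of $v_t$ and $Q_t$,
$$\mathbb E\Delta_t^2=\mathbb E(\pi_tf-p_tf)^2+\mathbb E\|\Sigma_t^{1/2}(y_t-e_t)\|^2 .\tag{5}$$
By Lemma 3 and $\kappa<2$,
$$\begin{aligned}\ell\,\mathbb E_t\langle e_t,\Sigma_te_t\rangle\le\mathbb E_t\langle e_t,B_te_t\rangle&=\ell^2\big\langle c_t,\big(\mathbb E_t[Q_tB_tQ_t]-2\bar Q_t+B_t^{-1}\big)c_t\big\rangle\\&\le(\kappa-1)\ell^2\langle c_t,B_t^{-1}c_t\rangle\\&\le(\kappa-1)\ell\|h\|^2 .\end{aligned}$$
The last step uses $\ell\Sigma_tB_t^{-1}\Sigma_t\preceq\Sigma_t\preceq I$. Since $(N-1)(\kappa-1)\le1/5$, it follows that
$$\sum_{t<N}\mathbb E\|\Sigma_t^{1/2}e_t\|^2\le\tfrac15\|h\|^2 .$$
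Now sum (5), using Lemma 4 for the first term, and Lemma 5 with Minkowski's inequality for the second. Adding $\mathbb E\Delta_N^2\le\|h\|^2$ gives
$$\sum_t\mathbb E\Delta_t^2\le\Big[2+\big(\sqrt{20}+\sqrt{1/5}\big)^2+1\Big]\|h\|^2=27.2\,\|h\|^2 .\qquad∎$$

We can now prove the main result.

**Theorem 1.** Let $K$ be any normalised kernel on $S_n$, let $R,R'$ be any partial rankings, and let $N,M\ge2$. Then $\widehat K_{\rm bal}$ is unbiased for $K(R,R')$, and:

(i) $\operatorname{Var}\widehat K_{\rm bal}\le\operatorname{Var}\widehat K_{\rm iid}$, with strict inequality unless $\operatorname{Var}\widehat K_{\rm iid}=0$.

(ii) $\operatorname{Var}\widehat K_{\rm bal}\le28(N^{-2}+M^{-2})$.

(iii) If the same samples are used to average any other function on $S_n\times S_n$, the variance is still at most that of independent sampling.

*Proof.* Unbiasedness follows from Proposition 1(a). Let $C,C'$ be the covariances of the balanced means $\widehat\mu,\widehat\nu$, and let $S,S'$ be those of the i.i.d. means.

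(i) Proposition 1(b) gives $0\preceq C\preceq S$, and $\langle h,Ch\rangle<\langle h,Sh\rangle$ whenever $Sh\ne0$. Both operators vanish on $\ker S$. By compactness of the unit sphere in $(\ker S)^\perp$, we have $C\preceq(1-\varepsilon)S$ for some $\varepsilon\in(0,1)$. After decreasing $\varepsilon$, we also have $C'\preceq(1-\varepsilon)S'$. Each term of (1) is monotone in $C$ and $C'$, so $\operatorname{Var}\widehat K_{\rm bal}\le(1-\varepsilon)\operatorname{Var}\widehat K_{\rm iid}$.

(ii) Proposition 1(c) gives $C\preceq28N^{-2}I$ and $C'\preceq28M^{-2}I$. The right side of (1) equals $\mathbb E\langle\widehat\nu,C\widehat\nu\rangle+\langle\mu,C'\mu\rangle$, and both $\widehat\nu$ and $\mu$ have norm at most 1.

(iii) Given the second sample, the estimator is an average of one function over the first. By Proposition 1(a) and (b), replacing the first sample by an i.i.d. sample preserves the mean and does not decrease the second moment. Now replace the second sample in the same way. ∎

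By part (iii), changing the bandwidth after sampling cannot make the samples worse than independent ones. The construction also improves on the antithetic estimator itself.

**Corollary 1.** Let $R,R'$ be top-$k$ rankings, possibly of different lengths. Run Algorithm 1 with the features $\phi_R,\phi_{R'}$ of (2), and adjoin to each output ranking its antithetic partner. For all $N,M\ge2$, the resulting estimator with $N$ and $M$ pairs is unbiased and has variance at most
$$\min\big\{\operatorname{Var}\widehat K_{\rm anti},\ 28(N^{-2}+M^{-2})\big\}.$$
Its variance is strictly below $\operatorname{Var}\widehat K_{\rm anti}$ unless the latter is zero.

*Proof.* Since $A_R$ is a bijection of $R$, the features $\phi_R$ and $\Phi$ have the same mean. Also $\|\phi_R\|\le1$, and the same facts hold for $R'$. The proofs of Theorem 1(i) and (ii) apply unchanged, and the i.i.d. estimator for these features is $\widehat K_{\rm anti}$. ∎

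### 4.2 Balanced kernel estimator and kernel thinning

A thinning method selects $N$ points from one set of $m$ points. If each point has inclusion probability $N/m$, the trace of the covariance matrix of the selection indicators does not depend on the method. If this matrix is dominated by that of simple random sampling, the two are therefore equal. So, conditionally on the set, a gain for one function forces a loss for another, which is the trade-off studied in [7].

Proposition 1(b) avoids this obstruction by averaging over the pools. The vector $c_t$ measures both the covariance of $f(x_t)$ with $v_t$ and the response of later draws to a tilt. This makes the cross term in (4) non-positive for every $f$.

Lower bounds for thinning with Euclidean kernels appear in [3, 15]. We now show that the rate in Theorem 1 is optimal for the Mallows kernel at every bandwidth, even if bias and signed weights are allowed.

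**Theorem 2.** Let $K$ be the Mallows kernel with any $\lambda>0$, and let $N\ge1$. There are $n$ and a partial ranking $R\subseteq S_n$ with the following property. For every random signed measure $w$ supported on at most $N$ elements of $R$, some fixed full ranking $\tau$ satisfies
$$\mathbb E\Big(\sum_\sigma w(\sigma)K(\sigma,\tau)-K(R,\{\tau\})\Big)^2\ge\frac1{1200N^2}.$$

*Proof.* Put $b=\lceil1/\lambda\rceil$ and $n=4Nb+1$. Let $R$ be the partial ranking $2\succ3\succ\dots\succ n$. Its completions are $\sigma_1,\dots,\sigma_n$, where $\sigma_i$ has item 1 in position $i$, and $d(\sigma_i,\sigma_j)=|i-j|$. The error at $\tau=\sigma_j$ is
$$\eta(j)=\sum_i\big(w(\sigma_i)-1/n\big)g_i(j),\qquad g_i(j)=e^{-\lambda|i-j|}.$$

Consider the $2N$ disjoint open intervals $(j-b,j+b)$ with $j=1+(2r-1)b$ and $1\le r\le2N$. At least half of them contain no index $i$ with $w(\sigma_i)\ne0$. We can therefore fix a centre $j$ whose interval contains no such index with probability at least $1/2$.

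Direct substitution gives
$$g_i(j-b)+g_i(j+b)-2\cosh(\lambda b)\,g_i(j)=-2\sinh\big(\lambda\max\{b-|i-j|,0\}\big).$$
Hence, when the interval contains no support point,
$$\begin{aligned}\eta(j-b)+\eta(j+b)-2\cosh(\lambda b)\,\eta(j)&=\frac2n\sum_{|s|<b}\sinh\big(\lambda(b-|s|)\big)\\&=\frac2n\big(\cosh(\lambda b)-1\big)\coth(\lambda/2).\end{aligned}$$
Divide by $2+2\cosh(\lambda b)$. On this event, a fixed convex combination of $|\eta(j-b)|$, $|\eta(j)|$ and $|\eta(j+b)|$ is at least
$$\frac{\tanh^2(\lambda b/2)\coth(\lambda/2)}n\ge\frac{0.21\,b}{5Nb}=\frac{0.042}N .$$
Here we used $\lambda b\ge1$ and $\coth(\lambda/2)\ge\max\{1,2/\lambda\}\ge b$. By Jensen's inequality, one of the three errors has second moment at least $0.042^2/(2N^2)>1/(1200N^2)$. ∎

## 5 Computational cost

We count each draw from $p$, kernel evaluation and real arithmetic operation as one unit. This is the only place where $n$ enters. All costs below are in expectation.

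Algorithm 1 never needs explicit features. Each $a_t$ is a linear combination of at most $2J+N$ feature vectors. By the Woodbury identity, its coefficients come from a $J\times J$ linear system, which costs $O(N^6)$ per stage. There are $O(N^3)$ pools in total, each receives at most $N$ tilts, and each tilt costs $O(N^3)$. The total is $O(N^7)$, paid once per observation.

This cost can be traded against variance. If $L\ge2$ divides $N$, concatenate $N/L$ independent balanced samples of size $L$, at cost $O(NL^6)$. Theorem 1(i) still holds, and $C\preceq28(NL)^{-1}I$. With $N=M=L^6$, sampling costs $O(N^2)$, the same order as evaluating one Gram entry, and the variance is at most $56N^{-7/6}$.

In a large data set, the relevant cost is the number $T$ of kernel evaluations per entry. An average over any $T$ prescribed pairs from two i.i.d. samples has variance at least $\operatorname{Var}K(\sigma,\tau)/T$, because its terms are non-negatively correlated. Applying Algorithm 1 twice improves this rate too.

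**Corollary 2.** Let $K$ be normalised and let $T=L^5$ for an integer $L\ge2$. After preprocessing each observation in expected time polynomial in $T$, there is a positive semidefinite Gram matrix estimator that uses $T$ kernel evaluations per entry. Its off-diagonal entries are unbiased and have variance at most $88\,T^{-6/5}$.

*Proof.* Regard a balanced sample of size $L$ as one point of $R^L$, whose feature is its sample mean. Apply Algorithm 1 to the law of this point to obtain $G=L^3$ blocks, and shuffle them uniformly. Call the block means $\widehat\mu_g$, and define $\widehat\nu_g$ independently in the same way for $R'$. The estimator
$$\widetilde K=\frac1G\sum_{g=1}^G\langle\widehat\mu_g,\widehat\nu_g\rangle$$
is unbiased and uses $GL^2=T$ evaluations. Over a data set it is an average of Gram matrices, hence positive semidefinite.

Put $\xi_g=\widehat\mu_g-\mu$ and $\xi'_g=\widehat\nu_g-\nu$. The error is the sum of the uncorrelated terms
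$$\frac1G\sum_g\langle\xi_g,\nu\rangle,\qquad\frac1G\sum_g\langle\mu,\xi_g'\rangle,\qquad\frac1G\sum_g\langle\xi_g,\xi_g'\rangle .$$
By Proposition 1(c), the first two each have variance at most $28/G^2$.

Let $C=\mathbb E[\xi_1\otimes\xi_1]$ and $\Gamma=\mathbb E[\xi_1\otimes\xi_2]$, which is symmetric by exchangeability. Define $C',\Gamma'$ likewise. Proposition 1 for a single block gives $C\preceq28L^{-2}I$ and $\operatorname{tr}C'\le1/L$. Proposition 1(b) for the outer run gives $0\preceq C+(G-1)\Gamma\preceq C$. Thus $0\preceq-\Gamma\preceq C/(G-1)$, and likewise for $\Gamma'$. The third term therefore has variance
$$\frac{\operatorname{tr}(CC')+(G-1)\operatorname{tr}(\Gamma\Gamma')}G\le\frac{\operatorname{tr}(CC')}{G-1}\le\frac{28}{G(G-1)}\le\frac{32}{G^2}.$$
The total is at most $88/G^2=88\,T^{-6/5}$. ∎

## 6 Conclusion

Balanced samples reduce the variance of the marginalised kernel estimator at every sample size $N\ge2$, for every kernel and every partial ranking. They also lower its order from $N^{-1}$ to $N^{-2}$, uniformly in the number of items, and this order is optimal for the Mallows kernel.

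The results are theoretical. We have not optimised the constants, and the cost of the full sampler is a polynomial of high degree. It remains open whether the three properties in Proposition 1 can be achieved together in time close to $N^2$.
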